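# Secure Group Testing with a Secret Number of Defectives: Trading Adaptivity for Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

*Secure group testing* hides the defective items from an eavesdropper who sees each of $T$ test outcomes with probability $\delta>0$. Existing schemes make the number of defectives public, and spend a private feedback link of rate $R_f$ on keys. We ask to hide the entire defective set, including its size, knowing only that it has at most $K$ of the $N$ items. The mixer may use a known positive sample, and testing proceeds in $r$ stages of publicly known sizes.

We prove that every reliable scheme of positive rate leaks $\Omega((r/6T)^{r-1})$ in total variation, whatever keys and feedback it uses. For $K\le N^{0.409}$, $R_f>0$ and $2\le r\le cT$, we attain leakage $(O(\frac rT\log^2\frac Tr))^{r-1}$ at every rate below $\min\{1,1-\delta+R_f\}$. For fixed $r$, the optimal leakage is therefore $T^{-(r-1)+o(1)}$. For $K=N^{\theta+o(1)}$ with any $\theta<1$, and $R_f>0$, the secrecy capacity is zero with one stage and $\min\{1,1-\delta+R_f\}$ with four.

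Finally, the one-stage capacity at leakage $\epsilon$ is at most the rate of a write-once memory that is written $\lceil1/\epsilon\rceil$ times. When $R_f\ge\delta$, this bound is exact for $K=1$, and asymptotically exact as $\epsilon\to0$ for $K=N^{o(1)}$.

## I. Introduction

*Group Testing* (GT) finds a few defective items in a large population by testing pools. A pool is positive exactly when it contains a defective [1]. Since the items are often patients, Cohen, Cohen, Jaggi and Gurewitz [2] asked how to keep their status from an eavesdropper, Eve, who obtains a fraction $\delta$ of the outcomes.

Cohen, Cohen and Gurewitz [3] added a private link of rate $R_f$ from the lab to the mixer, who prepares the pools. They called this model *Secure Adaptive GT* (SAGT). For a constant and publicly known number of defectives, they found the weak secrecy capacity
$$C_s=\min\{1,\,1-\delta+R_f\}.$$
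Their optimal scheme sends only random keys over the link. They also raised the question of whether keys or outcomes should be sent under stricter requirements.

The number of defectives is itself sensitive. It says whether anyone in a household is infected, or how far an outbreak has spread in a school. An eavesdropper who knows this number and the status of all but one patient knows the status of the last one. A footnote in [2] observes that the number can be inferred even when a shared key conceals the pools, and treats it as public. Weak secrecy cannot register this leak, since it amounts to $o(T)$ bits.

The obstacle is monotonicity. The mixer does not know the outcomes, and cannot flip them. However the pools are randomized, adding defectives can only turn negative tests into positive ones.

### Main Contribution

We determine how well the entire defective set can be hidden. The answer is governed by the number of stages. For a fixed number of stages, in the range of Theorem 1, *each additional stage divides the optimal leakage by $T^{1+o(1)}$*. Without feedback that depends on the outcomes, no positive rate is secure, even with an unlimited key. By comparison, ordinary GT with $K=N^\theta$ gains at most a constant factor from adaptivity, and two stages give the whole gain [4].

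The converse finds a linear function of the outcomes that remains monotone under every adaptive strategy. The construction hides the number of positive tests in each stage, using two tools:

- A *random counter* runs a few real tests while the numbers of positives stay uniformly distributed, except on a rare event.
- A *dithered median* uses these few tests to predict the number of positives in the main stage. The distribution of its error barely depends on the defective set, so the mixer can cancel that number in advance.

Section II gives the model and Section III reviews related work. Section IV states the results. Section V contains the main construction and Section VI the converse. Sections VII and VIII treat denser defective sets and one-stage testing. Section IX concludes.

## II. Problem Formulation

The defective set is an arbitrary $S\subseteq[N]$ with $|S|\le K$, where $K\ge1$. Only the bound $K$ is public. Logarithms are binary, $h$ is the binary entropy function, and $L=\log\binom NK$.

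The mixer may *spike* a pool with a known positive sample, as suggested in [2, Remark 2]. A test is positive if its pool is spiked or meets $S$. If $S=\emptyset$ is excluded, no such sample is needed, since the pool $[N]$ is always positive. A *control* is an empty or spiked pool, so its outcome is chosen by the mixer. The *weight* of a collection of tests is its number of positives.

An *$r$-stage scheme* has fixed public stage sizes $T_1,\dots,T_r\ge1$, with sum $T$. Before stage $i$, the lab privately sends $F_i\in\mathcal F_i$, a randomized function of its past observations. The link satisfies
$$\sum_i\log|\mathcal F_i|\le R_fT.$$
The mixer forms the pools of stage $i$ from $F_1,\dots,F_i$ and private randomness. The lab computes $\hat S$ from the outcomes $Y\in\{0,1\}^T$ and the feedback.

Eve knows the scheme. Her observation $Z$ contains each outcome independently with probability $\delta\in(0,1]$, and an erasure otherwise.

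**Definition 1.** The error probability and the *leakage* of a scheme are
$$P_e=\max_S P(\hat S\ne S\mid S),\qquad \Lambda=\max_{S,S'}d_{TV}(P_{Z|S},P_{Z|S'}),$$
where $S,S'$ range over all sets of size at most $K$.

This is the distinguishing form of semantic security [5]. In asymptotic statements, $N\to\infty$ and $\log K/\log N\to\theta\in[0,1)$. Schemes have *rate* $R$ if $L/T\to R$. We write
$$C_0(\theta)=\min\Big\{1,\frac{1-\theta}{\theta}\ln2\Big\},\qquad C_0(0)=1.$$
Thus $C_0(\theta)=1$ for $\theta\le\theta^*=\ln2/(1+\ln2)\approx0.4094$.

*Keyed schemes.* In a *keyed scheme*, the mixer and the lab share an unlimited secret key $\omega$, which contains all their randomness. We measure its leakage on the whole of $Y$, that is, with $\delta=1$. We will design keyed schemes first and then remove the key.

## III. Related Work

Without secrecy, the non-adaptive capacity is $C_0(\theta)$ and the adaptive capacity is $1$ [1], [4], [6]. The closest works to ours are [2] and [3]. Both hide a uniformly random set of known size. Gonen, Langberg and Sprintson [7] study differentially private GT, in which privacy is traded against accuracy. Here the lab must recover $S$ exactly. We know of no earlier bounds on hiding the size of $S$ from an eavesdropper.

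Monotonicity is a known obstacle in cryptography, for example to pseudorandom generators [8] and to order-preserving encryption [9]. Our converse can be read as saying that every adaptive GT transcript is an order-preserving encoding. Write-once memories were introduced by Rivest and Shamir [10], and the rates in Theorem 4 are those found for such memories in [10], [11].

Huber [12] estimates the bias of a coin with a *relative* error whose law does not depend on the bias, using a random number of samples. Lemma 4 is an approximate additive counterpart with a fixed number of samples. Lemma 1 is a soft-covering argument in the style of [13]. Lemma 2 uses the standard analysis of Bernoulli designs [14] and the results of [6]. Isolating defectives by hashing, as in Section VII, is also standard [15], [16].

## IV. Main Results

### A. Direct (Sufficiency)

**Theorem 1.** *Let $R_f>0$ and $L/T\to R$, where $0<R<C_0(\theta)C_s$. There are constants $c,C>0$, depending only on $\theta,\delta,R_f,R$, with the following property. For every $r=r(N)$ with $2\le r\le cT$, there are $r$-stage schemes with $P_e\to0$ and, for large $N$,*
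$$\Lambda\le\Big(C\,\frac rT\log^2\frac Tr\Big)^{r-1}.$$
*If $K$ and $r$ are fixed, $\Lambda=O(T^{-(r-1)})$ is achievable.*

For $\theta\le\theta^*$, this covers all rates below $C_s$. For larger $\theta$, we reach the remaining rates at the price of two stages.

**Theorem 2.** *Let $0<\theta<1$, $R_f>0$ and $L/T\to R\in(0,C_s)$. For every fixed $r\ge4$, there are $r$-stage schemes with $P_e\to0$ and $\Lambda\le T^{-(r-3)+o(1)}$.*

Both theorems are existence results. We make no claim of computational efficiency.

### B. Converse (Necessity)

**Theorem 3.** *Fix a set $S_0$ of size $K_0<K$, and $\alpha\in(0,1/2]$ such that*
$$\log\binom{N-K_0}{K-K_0}\ge Th(\alpha)+2.$$
*Consider any $r$-stage scheme with $P_e\le1/2$, allowing unlimited feedback and an unlimited shared key. There are a set $S\supset S_0$ of size $K$ and a test $t$ with*
$$P(Y_t=1\mid S)-P(Y_t=1\mid S_0)\ge\frac\alpha6\Big(\frac r{6T}\Big)^{r-1}.$$
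*Consequently, $\Lambda\ge\frac{\delta\alpha}6(r/6T)^{r-1}$.*

At any positive rate, $\alpha$ can be taken constant whenever $K_0/K$ is bounded away from $1$. So the bound does not depend on allowing the empty set. For fixed $K$, we may take $K_0=K-1$, and then it concerns the status of a single patient. Eve's attack reads one outcome, so computational assumptions cannot prevent it.

Under the hypotheses of Theorem 1, the two bounds give the following optimal leakage.

| Regime | Optimal leakage |
|---|---|
| $K$ and $r$ fixed | $\Theta(T^{-(r-1)})$ |
| $2\le r=o(T)$ | $(r/T)^{(1+o(1))(r-1)}$ |
| $r=\Theta(T)$ | $2^{-\Theta(T)}$ |

The last row uses the fact that stages can be subdivided.

### C. Secrecy Capacity

For fixed $r$, let $C^{(r)}$ be the supremum of the rates of $r$-stage schemes with $P_e\to0$ and $\Lambda\to0$.

**Corollary 1.** *We have $C^{(1)}=0$. If $R_f>0$, then $C^{(r)}=C_s$ for every $r\ge4$, and for every $r\ge2$ when $\theta\le\theta^*$.*

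*Proof.* Given Theorems 1–3, only $C^{(r)}\le C_s$ remains. This is the converse of [3], and we recall a short proof. Take $S$ uniform of size $K$. By continuity of entropy, $\Lambda\to0$ gives $I(S;Z)=o(T)$. Fano's inequality then gives
$$(1-o(1))L\le I(S;Z)+H(Y\mid Z)+H(F_1,\dots,F_r)\le(1-\delta+R_f+o(1))T.$$
The counting bound gives $R\le1$. ∎

Feedback that ignores the outcomes could be sent before the first test. A scheme that sends only keys is therefore a one-stage scheme. Once the size of $S$ is secret, the link must carry information about the outcomes.

### D. One Stage and Write-Once Memories

For $0<\epsilon<1$, let $C^{(1)}(\epsilon)$ be the supremum of one-stage rates with $P_e\to0$ and $\limsup\Lambda\le\epsilon$. Put $a_0=1/2$ and $\mu_1=1$. For $q\ge1$, define $a_q\in(0,1/2)$ and $\mu_{q+1}$ by
$$\mu_{q+1}=h(a_q)=(1-a_q)\mu_q.$$
The solution is unique, and $\mu_2\approx0.773$, $\mu_3\approx0.646$. The number $\mu_q$ is the best common rate of $q$ successive writes on a memory whose cells can only change from $0$ to $1$.

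**Theorem 4.** *For every $R_f$, and even with an unlimited shared key,*
$$C^{(1)}(\epsilon)\le\mu_{\lceil1/\epsilon\rceil}.$$
*Suppose also that $\theta=0$ and $R_f\ge\delta$. Then $C^{(1)}(\epsilon)=(1+o(1))\,\epsilon\log(1/\epsilon)$ as $\epsilon\to0$. Under the same assumptions, the capacity equals $\mu_{\lceil1/\epsilon\rceil}$ for every $\epsilon$ if $|S|$ is restricted to $\{0,K\}$, and in particular if $K=1$.*

## V. Code Construction and a Proof for Theorem 1

In the keyed schemes of this section and Section VII, the tests of each stage are shuffled by a fresh uniform permutation from the key. The lab undoes the shuffle. Given the stage weights, $Y$ is then uniform among the vectors with those weights. It therefore suffices to hide the weights.

### 1) Key Generation

**Lemma 1.** *Fix $\gamma>0$ and let $L=O(T)$. Suppose a keyed $r$-stage scheme uses $n$ tests and $f\le R_fT$ feedback bits, where $n+f\le(C_s-\gamma)T$. For large $T$, there is an $r$-stage scheme with $T$ tests and no shared key whose error probability and leakage are larger by at most $e^{-\Omega(T)}$.*

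*Proof.* The lab first sends a uniform string $F_1$ of $f_0=\lfloor R_fT\rfloor-f$ bits. The mixer adds $T-n$ controls to stage 1, which carry a uniform string $U$ of its own choice. The parties run the keyed scheme with key $\omega(F_1,U)$, taken from a public table. The mixer knows this key before stage 1. The lab knows it after stage 1, which is when it first needs it.

Draw the table entries independently from the law of $\omega$. Let $E_0$ be the added controls that Eve sees, and $E_1$ the other tests that she sees. Except with probability $e^{-\gamma^2T/2}$,
$$|E_0|+|E_1|\le(\delta+\gamma/2)T.$$
Fix such sets and a value of $U_{E_0}$. The table index is then uniform over
$$2^{f_0+T-n-|E_0|}\ge2^{|E_1|+\gamma T/2-1}$$
values.

Fix also $S$ and an event $\mathcal A\subseteq\{0,1\}^{E_1}$. Consider the fraction of these entries that give $Y_{E_1}\in\mathcal A$. By Hoeffding's inequality, it differs from its mean by more than $2^{-\gamma T/8}$ with probability at most $2\exp(-2^{|E_1|+\gamma T/4})$.

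There are $2^{2^{|E_1|}}$ events and $2^{O(T)}$ choices of $(S,E_0,E_1,U_{E_0})$. So, with probability $1-o(1)$, no such deviation occurs. The same bound applies, for every $S$, to the fraction of all entries that cause a decoding error.

Fix a table with both properties. The law of $(E_0,E_1,U_{E_0})$ does not depend on $S$, and the lemma follows. ∎

### 2) Codebook Generation

Let $K\le K'\le2K$. We add $K'$ *virtual items* to the population and draw a design of $n$ pools on all $N+K'$ items. The mixer can make a virtual item defective by spiking its pools. We use one of two designs.

- In the *Bernoulli design with parameter $a$*, each item joins each pool independently with probability $1-(1-a)^{1/K'}$.
- In the *near-constant design*, each item chooses $\lceil n\ln2/K'\rceil$ pools uniformly, with replacement.

A design *singles out* a set $A$ if no other set of at most $|A|$ items gives the same outcomes.

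**Lemma 2.** *Fix $\gamma,a_*>0$. Every fixed set $A$ of size $K'$ is singled out with probability $1-o(1)$ in each of the following cases.*

1. *$\theta=0$, the design is Bernoulli with $a\in[a_*,1/2]$, and $nh(a)\ge(1+\gamma)K'\log N$. The bound is uniform in $a$.*
2. *$\theta>0$, the design is near-constant, $n=O(L)$, and $nC_0(\theta)\ge(1+\gamma)K'\log(N/K)$.*

*Proof.* For case 1, assume $\gamma\le1/2$. A competing set has the form $(A\setminus J)\cup J'$, where $J\subseteq A$ has size $i\ge1$, $J'\cap A=\emptyset$ and $|J'|\le i$. Put $x=i/K'$. Among the tests that miss $A\setminus J$, let $n_0$ be negative and $n_1$ positive. Then
$$\mathbb En_0=n(1-a),\qquad \mathbb En_1=n\big[(1-a)^{1-x}-(1-a)\big]\ge n(1-a)ax.$$
Both means are $\Omega(i\log N)$, and there are $N^{o(i)}$ sets $J$ of size $i$. By Chernoff's bound, with probability $1-o(1)$, both counts are at least $1-\gamma/2$ times their means for every $J$.

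Condition on the pools of the items in $A$, and assume this event. The set $J'$ meets each pool independently with some probability $p$. It reproduces the outcomes with probability at most
$$\max_p\,(1-p)^{n_0}p^{n_1}\le2^{-(1-\gamma/2)nI_i},\qquad I_i=(1-a)^{1-x}h\big((1-a)^x\big).$$

For one test, let $X_1,\dots,X_{K'}$ be the membership indicators of $A$, and let $O$ be their OR. The terms $I(X_j;O\mid X_1,\dots,X_{j-1})$ sum to $h(a)$. They are nondecreasing in $j$, by independence and symmetry. The last $i$ of them sum to $I_i$, so $I_i\ge xh(a)$.

The probability above is thus at most $N^{-(1+\gamma/4)i}$. For each $i$ there are at most $(K'(N+1))^i$ competitors, and a union bound completes case 1.

For case 2, we use [6, Propositions 3.1 and 3.2, Lemma 3.3]. These concern the near-constant design with $K'\sim (N')^{\theta'}$ defectives among $N'$ items, $0<\theta'<1$, and at least $(1+\gamma')K'\log(N'/K')/C_0(\theta')$ tests, for fixed $\gamma'>0$. They state that, with probability $1-o(1)$, no other set of size $K'$ has the same outcomes, and each defective is the only defective in some test.

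Apply this with $\theta'<\theta$ sufficiently close to $\theta$, after enlarging the population to $N'=\lceil(K')^{1/\theta'}\rceil$. By the second property, a smaller competitor cannot be a subset of $A$. Adding elements of $A$ to it would give a competitor of size $K'$, contradicting the first property. ∎

We will use Lemma 2 through the following observation. Let $D\subseteq D^*$ be sets of virtual items, and suppose $S\cup D^*$ is singled out. Then
$$S\text{ is the unique smallest }S'\subseteq[N]\text{ such that }S'\cup D\text{ and }S\cup D\text{ give equal outcomes.}\tag{1}$$
Indeed, equal outcomes remain equal after adding $D^*$.

### 3) The Random Counter

**Lemma 3.** *Fix $d$ blocks of at most $s$ pools each. Suppose each block has weight at most $b$, where $1\le b<B$, and let $\rho\ge d$. There is a keyed procedure with $\rho$ stages of $B-1+s$ tests, and $s$ feedback bits after each stage, with the following property. Outside an event of probability at most*
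$$2^\rho(b/B)^{\rho-d+1},$$
*the mixer learns all block outcomes, and the stage weights equal a vector $(u_1,\dots,u_\rho)$. This vector is exactly uniform on $\{0,\dots,B-1\}^\rho$, whatever $S$ and the blocks are.*

*Proof.* The key supplies independent uniform digits $c_1,\dots,c_\rho\in\{0,\dots,B-1\}$. Call stage $i$ *safe* if $c_i<B-b$. The exceptional event is that fewer than $d$ stages are safe. It requires $\rho-d+1$ unsafe stages, which gives the stated bound. On this event the mixer uses empty pools.

Let $g_\ell$ be the weight of block $\ell$, and put $g_0=0$. Define
$$\ell_i=\max\{0,\ d-\#\{j>i:\ j\text{ is safe}\}\},\qquad u_i=(c_i+g_{\ell_i})\bmod B.$$
Since $\ell_i$ depends only on $c_{i+1},\dots,c_\rho$, the map from the digits to $u$ can be inverted from the last coordinate backwards. It is a bijection, so $u$ is uniform.

Outside the exceptional event, the mixer realizes these weights as follows, filling unused places with empty pools.

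- If $\ell_i=0$, it uses $c_i$ positive controls.
- If $\ell_i\ge1$ and stage $i$ is safe, it runs block $\ell_i$ together with $c_i$ positive controls. The weight is $c_i+g_{\ell_i}<B$, as required. The lab feeds back the outcomes of the block.
- If $\ell_i\ge1$ and stage $i$ is unsafe, an earlier safe stage exists, and the latest one ran block $\ell_i$. The mixer therefore knows $u_i$, and uses that many positive controls.

The last $d$ safe stages run the blocks $1,\dots,d$. ∎

### 4) The Dithered Median

**Lemma 4.** *Suppose $n$ tests have weight $vn$, where $|v-1/2|\le\zeta\le1/4$. The mixer is given the outcomes of $m$ of them, sampled uniformly with replacement, where $m$ is odd. It can append a fixed number of controls, at most $4\zeta n+4$, so that the total weight is within $2e^{-m\zeta^2/2}$ in total variation of a law depending only on $n,m,\zeta$.*

*Proof.* The sampled outcomes $y_1,\dots,y_m$ are independent Bernoulli$(v)$ variables. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[-1,1]$. Put
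$$\hat v=\operatorname{median}_j(y_j+\xi_j),\qquad G=\operatorname{median}_j\xi_j.$$
For $z\in[0,1]$,
$$P(y_j+\xi_j\le z)=(1-v)\frac{z+1}2+v\frac z2=P(v+\xi_j\le z).$$
The distribution function of a median at $z$ depends only on that of one sample at $z$. Hence $\hat v-v$ and $G$ have the same distribution function on $[-1/4,1/4]$. By Hoeffding's inequality, $P(|G|\ge\zeta)\le2e^{-m\zeta^2/2}$.

Let $\Gamma=\lceil2\zeta n\rceil+1$. Append $2\Gamma$ controls, of which $\Gamma+\lfloor n/2\rfloor-\lfloor n\hat v\rfloor$ are positive, truncating this number to $[0,2\Gamma]$. If $|\hat v-v|<\zeta$, there is no truncation. Since $vn$ is an integer, the total weight is then
$$\Gamma+\lfloor n/2\rfloor-\lfloor n(\hat v-v)\rfloor.$$
Its law is therefore within $P(|G|\ge\zeta)$ of the law of $\Gamma+\lfloor n/2\rfloor-\lfloor nG\rfloor$. ∎

### 5) Testing

Choose constants $\beta$ and $0<\eta\le\min\{1/8,R_f/2\}$ such that
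$$(1+\eta)^2R<\beta C_0(\theta),\qquad\beta+12\eta<C_s.$$
Set
$$n=\lfloor\beta T\rfloor,\quad K'=K+\lfloor\eta K\rfloor,\quad\rho=r-1,\quad B=\lfloor\eta T/\rho\rfloor,\quad d=\lceil\rho/\log B\rceil.$$
Let $m$ be the least odd integer that is at least $18\eta^{-2}\rho\ln B$, and put $b=s=\lceil2m/d\rceil=O(\log^2B)$. If the constant $c$ in Theorem 1 is small enough, then $B$ is large enough that $b\le B/8$.

The key supplies three independent objects.

- The *main design* has $n$ pools. It is Bernoulli with $a=1/2$ if $\theta=0$, and near-constant otherwise.
- There are $m$ *counting pools*. Each contains each real item independently with probability $1-2^{-1/K}$.
- There are $m$ uniform indices in $[n]$. The corresponding *sample pools* are these pools of the main design, restricted to real items.

*Stages $1,\dots,r-1$.* Split the counting and sample pools into $d$ blocks of size at most $s$, and run Lemma 3.

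*Stage $r$.* Let $\hat k\in\{0,\dots,K\}$ make $2^{-\hat k/K}$ closest to the fraction of negative counting pools. Let $D$ consist of the first $K-\hat k$ virtual items. The mixer runs the main design with $D$ defective.

The mixer already knows the outcomes that the $m$ sampled tests will have, because it knows the contributions of both the real and the virtual items. It appends controls by Lemma 4, with $\zeta=2\eta$.

For large $T$, the scheme uses at most $2\eta T+\beta T+9\eta T$ tests and $\rho s\le\eta T$ feedback bits. Thus Lemma 1 applies.

### 6) Decoding at the Legitimate Receiver and Reliability

The lab computes $D$. It outputs a smallest $S'\subseteq[N]$ such that $S'\cup D$ explains the outcomes of the main design.

Let $k=|S|$. A counting pool is negative with probability $2^{-k/K}$. If $0\le j\le K$ and $|j-k|>\eta K$, then $|2^{-j/K}-2^{-k/K}|>\eta/3$. Hoeffding's inequality, with deviation $\eta/6$, gives
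$$P(|\hat k-k|>\eta K)\le2e^{-m\eta^2/18}\le2B^{-\rho}.\tag{2}$$
Since $d-1\le\rho/\log B$, the counter fails with probability at most
$$2^\rho(b/B)^\rho B^{d-1}\le(4b/B)^\rho.\tag{3}$$
Both bounds tend to zero, because $4b/B\le1/2$, $b=O(\log^2B)$ and $\rho B\to\infty$.

Let $D^*$ be the first $K'-k$ virtual items. Outside the event in (2), we have $D\subseteq D^*$. By Lemma 2, the fixed set $S\cup D^*$ is singled out with probability $1-o(1)$. By symmetry, this holds uniformly in $S$. Now (1) gives $P_e\to0$.

### 7) Information Leakage at the Eavesdropper

Condition on the counting pools, outside the event in (2). The size $k'$ of $S\cup D$ lies in $[(1-2\eta)K',K']$, so
$$1-2^{-k'/K'}\in[1/2-\eta,\,1/2].$$
The fraction $v$ of positive main tests has mean $1-2^{-k'/K'}+o(1)$.

In the Bernoulli design, $vn$ is binomial. In the near-constant design, it is a function of at most $n$ independent choices, each of which affects it by at most one. In both cases, the bounded differences inequality gives $|v-1/2|\le2\eta$, except with probability $e^{-\Omega(T)}$.

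Let $u_r$ be the weight that stage $r$ has when the mixer is given the true outcomes of the counting and sample pools. The sampled indices are independent of the main design and the counting pools. By (2) and Lemma 4, the law of $u_r$ is within $4B^{-\rho}+e^{-\Omega(T)}$ of a law that does not depend on $S$.

By Lemma 3, $(u_1,\dots,u_\rho)$ is uniform given all the randomness that determines $u_r$. It is therefore independent of $u_r$. The actual stage weights equal $(u_1,\dots,u_r)$ outside the event in (3). After applying Lemma 1, we obtain
$$\Lambda\le2(4b/B)^\rho+8B^{-\rho}+e^{-\Omega(T)}.$$

The constant in the last exponent does not depend on $r$. For small $c$ we have $\rho\ln B\le cT\ln(\eta/c)$, so the last term is at most $B^{-\rho}$ when $c$ is small enough. Since $B=\Theta(T/r)$ and $b=O(\log^2B)$, the first bound of Theorem 1 follows.

Now let $K$ and $r$ be fixed, and take $K'=K$. Replace the counting and sample pools by $2r$ independent random partitions of $[N]$. In each partition, every item joins one of $\lfloor\sqrt T\rfloor$ pools, uniformly and independently. These pools form one block, with $s=O(\sqrt T)$ and $b=2rK$. The counter fails with probability $O(T^{-(r-1)})$.

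Let $\hat k$ be the largest weight of a partition. Then
$$P(\hat k\ne k)\le(K^2/\lfloor\sqrt T\rfloor)^{2r}=O(T^{-r}).$$
When $\hat k=k$, the main outcomes are independent fair bits, so we append no controls. Reliability follows as before, and Lemma 1 gives $\Lambda=O(T^{-(r-1)})$. This proves Theorem 1. ∎

## VI. Converse (Necessity)

We prove Theorem 3. Let $\omega$ contain all the randomness of the mixer and the lab. Given $\omega$, the pools of a stage are determined by the earlier outcomes, and $\hat S$ is determined by $Y$.

Put $Q_0=1$ and $Q_i=\prod_{j\le i}(3T_j)$. Writing $w_i(y)$ for the weight of stage $i$, define
$$\Phi(y)=\sum_{i=1}^r\frac{w_i(y)}{Q_i}.$$
For $0\le i<r$,
$$\sum_{j>i}\frac{T_j}{Q_j}=\sum_{j>i}\frac1{3Q_{j-1}}\le\frac1{2Q_i}.\tag{4}$$

Choose $S$ uniformly among the supersets of $S_0$ of size $K$. Run the scheme on $S$ and on $S_0$ with the same $\omega$, obtaining $Y$ and $Y^0$. Put $\Delta=\Phi(Y)-\Phi(Y^0)$.

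At the first stage where the outcomes differ, the two runs use identical pools. Every difference in that stage is therefore a $1$ in $Y$ and a $0$ in $Y^0$. There are three cases.

1. The first difference is in a stage $i<r$. That stage contributes at least $1/Q_i$ to $\Delta$. By (4), $\Delta\ge1/(2Q_i)\ge1/(2Q_{r-1})$.
2. The runs differ only in stage $r$, in more than $\alpha T$ tests. Then $\Delta\ge\alpha T/Q_r\ge\alpha/(3Q_{r-1})$.
3. The runs agree before stage $r$ and differ in at most $\alpha T$ tests. Then $\Delta\ge0$.

Given $\omega$, case 3 allows at most $2^{Th(\alpha)}$ vectors $Y$, and each is decoded to one set. By the hypothesis on $\alpha$, the probability of case 3 together with correct decoding is at most $1/4$. Since $P_e\le1/2$, cases 1 and 2 have total probability at least $1/4$. Hence
$$\mathbb E\Delta\ge\frac{\alpha}{12Q_{r-1}}.$$

The function $\Phi$ is linear in the outcomes. Its coefficients are positive, and sum to at most $1/2$ by (4). So some test $t$ satisfies
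$$\mathbb E(Y_t-Y_t^0)\ge\frac{\alpha}{6Q_{r-1}},$$
and the same holds for some fixed $S$.

For $r\ge2$, the AM–GM inequality gives $Q_{r-1}\le(3T/(r-1))^{r-1}\le(6T/r)^{r-1}$. The final bound also holds for $r=1$. Eve sees test $t$ with probability $\delta$, which gives the bound on $\Lambda$. ∎

## VII. Secure Test Design for Denser Defective Sets

We prove Theorem 2. We replace the main design by a three-step algorithm that works separately in many small groups. The outcome of any one of its tests can then be learned in advance, by solving one group.

Fix a small $\eta>0$ and then a large integer $Q$. Let $\kappa=\lceil\log^2N\rceil$. Form $\lceil K/\kappa\rceil$ groups of $Q\kappa$ cells each. Using the key, send each item independently to a uniform cell. Except with probability $N^{-\omega(1)}$, the following hold:

- Every cell has at most $N/K$ items.
- Every group has at most $(1+\eta)\kappa$ defectives.
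- In every group, at most $16\kappa/Q$ defectives share a cell with another defective.

The first two statements follow from Chernoff's bound. For the third, place the defectives of a group one at a time. The number that enter a cell already holding a defective is dominated by $\mathrm{Bin}(2\kappa,2/Q)$. It is at most $8\kappa/Q$, except with probability $e^{-\Omega(\kappa)}$, and the number that share a cell is at most twice this.

We condition on these statements. If they fail, the scheme is completed arbitrarily within its budgets. Each group runs three steps.

1. Test every cell, and feed back the outcomes.
2. Let $\lambda$ be the least even integer with $\binom\lambda{\lambda/2}\ge N/K$. The group has $\lfloor(1+\eta)\kappa\rfloor$ slots of $\lambda$ tests. Give each positive cell a slot, and give its items distinct words of weight $\lambda/2$ there. Fill each unused slot with controls of weight $\lambda/2$. A lone defective is identified by its word. A cell with several defectives gives a larger weight, and the lab flags it over the link.
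3. Put $k_0=\lceil16\kappa/Q\rceil+1$. Run $\lceil2ek_0\ln N\rceil$ tests, each containing each item of a flagged cell independently with probability $1/k_0$. Declare defective those items of flagged cells that appear in no negative test of this step.

In step 3, each test clears a given non-defective with probability at least $1/(ek_0)$. That item survives with probability at most $N^{-2}$, so the algorithm is reliable.

Over all groups, the steps use
$$n_1=O(K)=o(T),\qquad n_2=(1+\eta+o(1))L,\qquad n_3=O(K\log N/Q)\le\eta T$$
tests, and $O(K)=o(T)$ feedback bits. They form the last three stages.

The fraction of positives in step 2 is within $4/Q\le\eta$ of $1/2$. To step $i\in\{1,3\}$, add $n_i$ positive and $n_i$ negative controls. Its fraction of positives then lies in $[1/3,2/3]$. We will pad each step by Lemma 4, with $\zeta=\eta$ for step 2 and $\zeta=1/6$ for the others. Each step uses its own independent sample of odd size $m=\Theta(\log^2N)$.

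To learn a sampled outcome in advance, the mixer runs a $2\kappa$-disjunct design on the group to which that test belongs. Such a design has $O(\kappa^2\log N)$ pools and identifies every set of at most $2\kappa$ defectives without error [17]. The mixer then simulates the three steps for that group. The outcomes of the added controls are already known.

All these advance pools form one block of size $(\log N)^{O(1)}$, which is $T^{o(1)}$ because $\theta>0$. Run the block in the first $\rho=r-3$ stages by Lemma 3, with $d=1$ and $B=\lfloor\eta T/\rho\rfloor$. The counter fails with probability at most $T^{-(r-3)+o(1)}$.

Given the cells and the step 3 designs, the three padded weights computed from the true sampled outcomes are independent. Each is within $N^{-\omega(1)}$ of a fixed law. As in Section V, the uniform counter vector is independent of them. The keyed leakage is therefore at most $T^{-(r-3)+o(1)}$.

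The scheme uses $(R+O(\eta))T$ tests and $o(T)$ feedback bits. For small $\eta$, Lemma 1 completes the proof. ∎

## VIII. Secure Testing in a Single Stage

We prove Theorem 4. Let $q=\lceil1/\epsilon\rceil$, and put $x_j=\mu_q/\mu_{q-j}$ for $0\le j<q$, and $x_q=\mu_q/2$. Then $x_0=1$ and $x_{q-1}=\mu_q$. The recursion gives
$$x_{j+1}=x_j(1-a_{q-j-1}),\qquad x_jh(a_{q-j-1})=\mu_q\qquad(0\le j<q).\tag{5}$$

### 1) Necessity

Suppose $R>\mu_q$ is achievable. Take $S$ uniform of size $K$, and use the same $\omega$ for $\emptyset$ and $S$. Let $t_0$ and $t_1$ be the respective fractions of negative tests. Every test that is negative under $S$ is negative under $\emptyset$.

Fix $j\le q-2$ and a small $\gamma>0$. Given $\omega$ with $t_0<x_j+\gamma$, the number of possible outcome vectors with $t_1>x_{j+1}$ is at most
$$2^{T(x_j+\gamma)\,h(1-x_{j+1}/(x_j+\gamma))}.$$
By (5), this is $o(2^L)$ for small $\gamma$. Since each vector is decoded to one set, reliability implies
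$$P(t_0<x_j+\gamma,\ t_1>x_{j+1})\to0.$$
Similarly, $P(t_0<x_{q-1}+\gamma)\to0$, since this event allows at most $2^{T(\mu_q+\gamma)}$ vectors.

Pass to a subsequence on which $(t_0,t_1)$ converges in law to $(\tau_0,\tau_1)$. The events above are open. Hence, almost surely, $\tau_0>x_{q-1}$, and $\tau_0\le x_j$ implies $\tau_1\le x_{j+1}$.

Eve can estimate the fraction of negative tests with an error that vanishes in probability. Total variation is lower semicontinuous under weak convergence, so the laws of $\tau_0$ and $\tau_1$ are within $\epsilon$. Therefore
$$P(\tau_0\le x_{j+1})\ge P(\tau_1\le x_{j+1})-\epsilon\ge P(\tau_0\le x_j)-\epsilon.$$
Iterating from $x_0=1$ gives $0\ge1-(q-1)\epsilon>0$, a contradiction. This argument used only the sizes $0$ and $K$.

For the asymptotic form, note that
$$(q+1)\mu_{q+1}=h(a_q)+(1-a_q)q\mu_q.$$
Since $h(a)+(1-a)\log(q+1)\le\log(q+2)$, induction gives $\mu_q\le\log(q+1)/q$. Thus $C^{(1)}(\epsilon)\le(1+o(1))\,\epsilon\log(1/\epsilon)$.

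### 2) Sufficiency

Since $R_f\ge\delta$, we have $C_s=1$. By Lemma 1, it suffices to give keyed schemes.

The key selects a pair $(t,a)$. Each test is spiked independently with probability $1-t$. The remaining tests form a Bernoulli design with parameter $a$ and $K'=K$. Given $(t,a)$ and $|S|=k$, the outcomes are independent, and each is negative with probability
$$\pi_k=t(1-a)^{k/K}.$$
The leakage is at most the largest total variation distance between the laws of the $\pi_k$. By Lemma 2 and (1), every rate below the minimum of $th(a)$ is reliable, provided $a$ ranges over a compact subset of $(0,1/2]$.

For the sizes $\{0,K\}$, choose $j$ uniformly from $\{0,\dots,q-1\}$, and take $(t,a)=(x_j,a_{q-j-1})$. By (5), $\pi_0=x_j$, $\pi_K=x_{j+1}$ and $th(a)=\mu_q$. The leakage is at most $1/q\le\epsilon$, which proves the exact formula.

For all sizes and small $\epsilon$, put $\tau=1/\log(1/\epsilon)$ and $\sigma=\epsilon(1-\tau)$. Choose $t$ uniformly from $[\tau,1]$, and take $a=\sigma/t$. With $x=k/K$, we have $\pi_k=t^{1-x}(t-\sigma)^x$. By the AM–GM inequality,
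$$\frac{d\pi_k}{dt}=(1-x)(1-a)^x+x(1-a)^{x-1}\ge1.$$

Each $\pi_k$ is therefore supported on $[\tau-\sigma,1]$, with density at most $1/(1-\tau)$. This common bound has integral $1+\epsilon$, so any two of the laws are within $\epsilon$. Finally,
$$th(\sigma/t)\ge\sigma\log(\tau/\sigma)=(1-o(1))\,\epsilon\log(1/\epsilon).$$
This proves Theorem 4. ∎

## IX. Conclusions

When the number of defectives is secret, keys alone cannot secure group testing at any positive rate. With feedback of positive rate that depends on the outcomes, the capacity is again $\min\{1,1-\delta+R_f\}$. Two stages suffice for $\theta\le\theta^*$, and four for every $\theta<1$. At positive rates below $C_0(\theta)C_s$, the optimal leakage with a fixed number $r$ of public stages is $T^{-(r-1)+o(1)}$.

Three gaps remain. For growing $K$, our bounds differ by logarithmic factors. For $\theta>\theta^*$ and rates between $C_0(\theta)C_s$ and $C_s$, we only place the leakage exponent between $r-3$ and $r-1$. For $K\ge2$, with all sizes allowed, we determine $C^{(1)}(\epsilon)$ only as $\epsilon\to0$, and only for $\theta=0$ and $R_f\ge\delta$.
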